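# The Limits of Likelihood in Deep Regression Models with Interval-Censored Failure Time Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep partially linear transformation models describe a treatment effect by a coefficient $\beta$ and leave the remaining covariates to a neural network. Inference rests on the claim that the sieve maximum likelihood estimator of $\beta$ is efficient once the network converges faster than $n^{-1/4}$. We determine what likelihood can achieve in these models. Suppose that networks with about $N$ parameters approximate the nuisance function to order $N^{-\sigma}$, with $\sigma>1/2$, and the least favorable direction to order $N^{-\tau}$. The best rate that a likelihood procedure can guarantee is, up to logarithms,
$$n^{-\kappa},\qquad \kappa=\min\Big\{\frac12,\ \frac{\sigma+\tau}{2\sigma+1}\Big\}.$$
If $\tau<1/2$, no sieve, penalty or prior chosen without reference to the treatments gives root-$n$ consistency, however large $\sigma$ is and however much one undersmooths. For current status data this requires only bounded fitted cumulative hazards. For general interval censoring we also require a consistent fit under $\beta=0$. Failure occurs even at fixed smooth distributions. Conversely, the ordinary sparse network estimator attains the exponent $\kappa$ at most sparsity levels, and an enlarged sieve is efficient when $\tau>1/2$. A balancing estimator attains the information bound for every $\tau$, so the loss is due to the method.

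## 1 Introduction

Deep neural networks (DNNs) can estimate functions of many variables at rates governed by a small intrinsic dimension. Bauer and Kohler (2019) and Schmidt-Hieber (2020) proved this for compositions of smooth functions of few variables.

In survival analysis, these results led to partially linear models in which a DNN adjusts for nuisance covariates and a regression coefficient measures the treatment effect. Zhong et al. (2022) studied the Cox model under right censoring. For interval-censored data, where a failure is located only between two visits, Wu et al. (2024) and Du et al. (2024) treated proportional hazards, and Yuan et al. (2025) treated transformation models. These papers maximize a likelihood jointly over the coefficient and the network, and conclude that the coefficient is estimated efficiently.

The efficiency argument needs the fit to solve the score equation in the least favorable direction. Yuan et al. (2025) infer this from the definition of a maximizer, but a class of networks is not closed under perturbation in that direction. Yan et al. (2025) drew attention to this difficulty in the earlier literature and asked whether DNN M-estimators are root-$n$ consistent. They answered positively in the neural tangent kernel regime, where the network behaves like a linear smoother.

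For linear smoothers there is a classical remedy. A fit tuned for the nuisance function can bias the coefficient (Rice, 1986), and undersmoothing removes the bias. If the nuisance function is smooth enough, a series estimator needs no smoothness of the treatment mechanism (Donald and Newey, 1994). One might therefore expect that a suitable architecture, penalty or amount of undersmoothing would also repair deep likelihood estimators.

Known negative results leave this possibility open. Robins and Ritov (1997) and Ritov et al. (2014, Section 3) show failures of likelihood-based inference for very rough nuisance functions. Bickel and Ritov (2003) show that a rate-optimal estimator cannot be plugged into all bounded linear functionals, which still permits undersmoothing. Other work avoids plug-in bias through orthogonal scores (Chernozhukov et al., 2018) or balancing weights (Hirshberg and Wager, 2021; Gu et al., 2026).

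The present study shows that no such repair exists below a sharp threshold, and it finds the optimal exponent on both sides. The threshold concerns the least favorable direction, which in the simplest case is the regression of the treatment on the covariates. It does not move as the nuisance function becomes smoother. The lower bound uses a weak nuisance signal that cannot be located from the outcomes. Every consistent fit leaves this signal in its residuals, where it is mistaken for a treatment effect. The upper bound controls the score by the gain in likelihood from a slightly larger network, and needs no assumption on the tangent space of the fitted network.

## 2 Methods

### 2.1 Model, Data Structure and Likelihood

Let $X\in[-1,1]$ be the treatment and $W\in[0,1]^d$ the nuisance covariates. The failure time $T$ has conditional cumulative hazard
$$\Lambda(t\mid X,W)=G[\Lambda(t)\exp\{\beta X+\phi(W)\}],\qquad G(x)=\log(1+rx)/r,$$
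where $r\ge0$ is known and $r=0$ means $G(x)=x$. True values carry the subscript $0$.

Each subject has a finite nonempty set of visits in $(0,b]$, independent of $T$ given $(X,W)$. The visits determine an interval $(L,R]$ containing $T$, where $L=0$ and $R=\infty$ are allowed. Let $O$ consist of the visits and this interval. We observe $n$ independent copies of $(O,X,W)$.

Put $F(x)=1-\exp\{-G(e^x)\}$, $\Lambda(0)=0$, $\Lambda(\infty)=\infty$, and
$$\ell(O;\Lambda,y)=\log\big[F\{\log\Lambda(R)+y\}-F\{\log\Lambda(L)+y\}\big].$$
With $\theta=(\Lambda,\phi)$, the log-likelihood and the score residuals at $\beta=0$ are
$$\ell_n(\beta,\theta)=\sum_{i=1}^n\ell\{O_i;\Lambda,\beta X_i+\phi(W_i)\},\qquad v_i(\theta)=\partial_y\ell\{O_i;\Lambda,\phi(W_i)\}.$$

### 2.2 Deep Neural Network

Let $\mathcal N(k)$ be the class of ReLU networks of Schmidt-Hieber (2020) with $\lceil q_0\log n\rceil$ hidden layers of width $n$ and at most $k$ nonzero parameters, all in $[-1,1]$. Here $q_0$ is a sufficiently large constant.

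A uniformly bounded class $\mathcal F$ has **order** $\sigma\ge0$ if there is a constant $C$ with the following property. For all large $n$, all $f\in\mathcal F$ and all $1\le N\le\sqrt n$,
$$\|f-f_N\|_\infty\le CN^{-\sigma}\quad\text{for some }f_N\in\mathcal N(CN\log n).\tag{1}$$
The associated nonparametric rate is $\alpha_n=n^{-\sigma/(2\sigma+1)}$, so $\sigma>1/2$ is the usual condition $\sqrt n\,\alpha_n^2\to0$. Every bounded class has order $0$. The compositional classes used by Yuan et al. (2025) satisfy (1) with the $\sigma$ that gives their $\alpha_n$ (Schmidt-Hieber, 2020, proof of Theorem 1).

Two explicit classes will be used. Fix an integer $p\ge1$. Let $\|\cdot\|_{C^s}$ be the Hölder norm, with $C^0$ denoting continuous functions under the supremum norm. Define
$$x\odot y=\tfrac12(|x+y|-|x-y|)=\operatorname{sgn}(xy)\min(|x|,|y|).$$

* The class $\mathcal H(s)$ consists of the functions $f_1\odot f_2\odot f_3$ with $f_j(w)=g_j(\mathsf A_jw)$. Here $\|g_j\|_{C^s([0,1]^p)}\le1$, and $\mathsf A_j$ is a nonnegative $p\times d$ matrix with row sums at most one. This class has order $s/p$ by Lemma 3. For $0<s\le p$, it lies in a compositional class with the same $\alpha_n$, because $\odot$ uses only linear maps and univariate Lipschitz maps.
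* For $s\ge1$, the class $\mathcal G(s)$ consists of the functions $g\{w_1,\dots,w_p,h(w)\}$ with $\|g\|_{C^s([0,1]^{p+1})}\le1$, $h\ge0$ and $\|h\|_{C^{sd}([0,1]^d)}\le1$. It is a two-layer compositional class of order $s/(p+1)$.

### 2.3 Parameter Estimation

Let $\mathcal D=\{(O_i,W_i):i\le n\}$ be the data with the treatments removed. Let $\Theta$ be the set of all pairs $(\Lambda,\phi)$ with $\Lambda$ nondecreasing, $\phi$ measurable and $\Lambda(b)\exp(\sup\phi)\le B_0$, where $B_0$ is any constant. A **likelihood procedure** bases inference about $\beta\in[-1,1]$ on one of the criteria
$$Q_n(\beta)=\sup_{\theta\in\Theta}\{\ell_n(\beta,\theta)-\operatorname{pen}_n(\theta)\},\qquad Q_n(\beta)=\log\int_\Theta e^{\ell_n(\beta,\theta)}\,d\Pi_n(\theta).\tag{2}$$
The penalty $\operatorname{pen}_n:\Theta\to[0,\infty]$ and the prior $\Pi_n$ are arbitrary. They may depend on $\mathcal D$ and on independent randomization. A sieve is a penalty with values $0$ and $\infty$, so (2) covers every architecture, activation function and spline space. In the Bayesian case, $\beta$ has an independent prior with a fixed density bounded away from zero and infinity.

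We assume that $Q_n(0)$ is finite, that the supremum defining it is attained, and that all selections are measurable. The **null residual** $\hat v_i$ is $v_i(\theta)$ at the maximizer for $\beta=0$. In the Bayesian case it is the posterior mean of $v_i(\theta)$ given $\beta=0$. Null residuals do not involve the treatments.

For the positive results, suppose that $\phi_0$ lies in a class of order $\sigma$ and that the visits lie in $[a,b]$, with $a>0$. Put $m_n=\lceil n^{1/(2\sigma+1)}\rceil$ and $k_n=\lceil C_0m_n\log n\rceil$. We estimate $H=\log\Lambda$ in the set $\mathcal M_n$ of splines of degree $\lceil\sigma\rceil+1$, with $m_n$ equally spaced knots, that satisfy $\int_a^bH=0$ and $1/B\le H'\le B$. Write $\bar f$ for $f$ truncated to $[-B,B]$. The constants $C_0$ and $B$ are sufficiently large.

* The **network estimator** maximizes the likelihood over $|\beta|\le1$, $H\in\mathcal M_n$ and $\phi=\bar f$ with $f\in\mathcal N(k)$. The sparsity $k$ is drawn uniformly from $\{k_n,\dots,2k_n\}$.
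* Given a class $\mathcal Z$, the **enlarged estimator** uses instead $\phi=\bar f+g$, with $f\in\mathcal N(k_n)$ and $g\in\varrho\mathcal K$. Here $\mathcal K$ is the uniformly closed convex hull of $\mathcal Z\cup(-\mathcal Z)$, and $\varrho$ is drawn uniformly from $(0,1)$.

Both are likelihood procedures. The **balancing estimator** $\check\beta$ of Section S.1 is not.

## 3 Asymptotic Properties

For subjects with visits $C_1<\dots<C_M$, associate with each function $e(t,x,w)$ the vector $\mathbf e=\{e(C_j,X,W)\}_{j\le M}$. The log-likelihood of one subject is a function $\ell(\mathbf u)$ of the index $u=\beta x+H(t)+\phi(w)$. Let $\dot\ell(\mathbf u)$ be its gradient. Let $J(\mathbf u)$ be its Fisher information matrix given the covariates and visits, and put $J_0=J(\mathbf u_0)$. The positive results use the following conditions, with a fixed constant $A>1$.

**(C1)** Each subject has a fixed number $M\ge1$ of visits in $[a,b]$, at least $1/A$ apart. The sum of their conditional densities given $(X,W)$ lies in $[1/A,A]$ on $[a,b]$.

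**(C2)** We have $|\beta_0|\le1/2$, $\int_a^bH_0=0$, $H_0'\ge1/A$ and $\|H_0\|_{C^{\sigma+1}}\le A$. Also $\phi_0\in\mathcal F$, a class of order $\sigma>1/2$.

**(C3)** There are functions $h^*(t)$ and $z^*(w)$, bounded by $A$, such that $e^*=x-h^*-z^*$ satisfies $E\{\mathbf e^{*\top}J_0(\mathbf h+\mathbf z)\}=0$ for all bounded $h(t)$ and $z(w)$. Moreover, $I=E(\mathbf e^{*\top}J_0\mathbf e^*)\ge1/A$.

**(C4)** We have $\int_a^bh^*=0$, $\|h^*\|_{C^{\sigma+1}}\le A$ and $z^*\in\mathcal Z$, a class of order $\tau\ge0$.

Condition (C1) includes current status data. Condition (C3) defines the least favorable direction $(h^*,z^*)$ and the semiparametric information $I$. Only (C4) imposes smoothness on that direction.

The lower bounds use a simple submodel. Fix a continuous, strictly increasing $\Lambda_0$ and any law of the visits, and let the visits be independent of $(T,X,W)$. Write $P_{\phi,z}$ for the distribution under which
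$$\beta_0=0,\quad\phi_0=\phi,\quad W\sim\text{Uniform}[0,1]^d,\quad X\in\{-1,1\},\quad E(X\mid W)=z(W),$$
where $\|z\|_\infty\le1/2$. The law of $\mathcal D$ depends only on $\phi$. The procedure is subject to one condition.

**(C5)** Either every subject has exactly one visit, or $n^{-1}\sum_i|\hat v_i-v_i(\Lambda_0,\phi)|\to0$ in probability under $P_{\phi,0}$.

The second alternative is consistency of the null fit, at no specified rate. Under (C1) and (C2), the argument of Lemma 4 verifies it for networks of any sparsity between $k_n$ and $o(n/\log^2n)$.

Let $\sqrt n\,r_n\to\infty$. Under distributions with $\beta_0=0$, we say that a procedure **fails at rate** $r_n$ if, for some $c>0$, the following hold with probability tending to one:

1. Every $\beta$ with $Q_n(\beta)\ge\sup Q_n-cnr_n^2$ satisfies $|\beta|>cr_n$.
2. In the Bayesian case, the posterior probability of $[-cr_n,cr_n]$ is at most $\exp(-cnr_n^2)$.

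Thus no maximizer is root-$n$ consistent, and the likelihood ratio statistic for the true hypothesis $\beta=0$ diverges.

Put $\kappa=\min\{1/2,(\sigma+\tau)/(2\sigma+1)\}$. The following theorems are proved in Section S.2.

**Theorem 1.** *Let $\sigma=s/p>1/2$, $0\le\tau=\xi/p<1/2$ and $d>2p+4s+1$. For every likelihood procedure satisfying (C5) at $\phi=0$, there are $\phi_n\in\mathcal H(s)$ and $z_n\in\mathcal H(\xi)$ such that the procedure fails at rate $n^{-\kappa}$ under $P_{\phi_n,z_n}$.*

**Theorem 2.** *Let $s>(p+1)/2$, $0\le\xi<p/4$, $d>p+4s+1$ and*
$$\frac{2(s+\xi)}{4s+p}<\kappa'<\frac12.$$
*Suppose that a likelihood procedure satisfies (C5) at each $\phi\in\mathcal G(s)$. Then there are fixed functions $\phi\in\mathcal G(s)$ and $z$, with $E\phi(W)=0$, $\|\phi\|_{C^s}\le1$ and $\|z\|_{C^\xi}\le1/2$, such that the procedure fails at rate $n^{-\kappa'}$ under $P_{\phi,z}$ along a subsequence of sample sizes.*

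**Theorem 3.** *Suppose that (C1)–(C4) hold.*

*(a) The network estimator satisfies $\hat\beta-\beta_0=O_p(n^{-\kappa}\log^3n)$, uniformly over the model.*

*(b) If $\tau>1/2$, the enlarged estimator satisfies $\sqrt n(\hat\beta-\beta_0)\to N(0,I^{-1})$ in distribution.*

**Theorem 4.** *Suppose that (C1)–(C3) hold and all $M$ visit times are recorded. The balancing estimator $\check\beta$ and its variance estimate $\hat V$ satisfy, uniformly over the model,*
$$\sqrt n(\check\beta-\beta_0)/\hat V^{1/2}\to N(0,1)\ \text{ in distribution},\qquad\hat V\le I^{-1}+o_p(1).$$

To compare the bounds, choose the visit law and $\Lambda_0$ of the submodel to satisfy (C1) and (C2). Since $\beta_0=0$, the matrix $J_0$ does not involve $X$. Hence (C3) holds, for large enough $A$, with $h^*=0$ and $z^*=z$. With $\mathcal F=\mathcal H(s)$ and $\mathcal Z=\mathcal H(\xi)$, Theorems 1, 3 and 4 therefore concern the same model. In that model the optimal exponent is $\kappa$ for likelihood procedures and $1/2$ for unrestricted estimators.

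For example, take $p=3$, $s=2$ and $d=16$, so that $\alpha_n=n^{-2/7}$. With $\xi=1$, the treatment probability is Lipschitz and the best likelihood rate is $n^{-3/7}$. With $\xi=0$, the best likelihood rate is $n^{-2/7}$, the same as for the nuisance function.

In Theorem 2, the distribution can have any prescribed number of bounded derivatives, by taking $p$ large. The exponent of $\alpha_n$ can then be made arbitrarily close to $1/2$, by taking $s$ large. For smooth $\Lambda_0$ and a smooth visit law, these distributions meet the conditions of Theorem 3 of Yuan et al. (2025), as well as the condition $\sqrt n\,\alpha_n^2\to0$ used in its proof. With one visit per subject, the conclusion of that theorem therefore fails for every architecture and spline space that keeps the fitted cumulative hazards bounded.

## 4 Discussion and Concluding Remarks

A linear sieve can be undersmoothed so that it fits every weak signal in a low-dimensional smoothness class. The weak signals of a compositional class point in too many directions for any consistent fit to cover them. Only the treatments reveal which directions matter for $\beta$, and a likelihood near $\beta=0$ makes almost no use of the treatments when it fits $\phi$. When $\tau<1/2$, a valid procedure must use them in some further way.

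The proofs of Theorems 1 and 2 apply simultaneously to any fixed finite collection of procedures. Choosing hyperparameters from a fixed grid, by any rule, therefore does not help. Under the second alternative of (C5), the proofs use the censoring scheme only through the derivative bounds (S1) and positivity of the information. They thus apply also to the full Cox likelihood under independent right censoring on a finite horizon.

Several questions remain. The lower bounds cover near-maximizers but not arbitrary local maxima of a training algorithm. We do not know whether the network estimator itself is efficient when $\tau>1/2$, and at $\tau=1/2$ only the exponent is determined. The estimators of Theorems 3 and 4 carry no computational guarantee.

# Supplementary Materials

Throughout, $\mathbb P_n$ and $\mathbb P$ denote empirical and true expectations. We write $\|e\|^2=\mathbb P|\mathbf e|^2$ and $\|e\|_n^2=\mathbb P_n|\mathbf e|^2$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

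## Section S.1: Estimation Procedure

The balancing estimator adapts the constructions of Hirshberg and Wager (2021) and Gu et al. (2026) to interval-censored data. Fix $\sigma'\in(1/2,\sigma)$ and put $b_n=n^{-\sigma'/(2\sigma'+1)}$, so that $b_n^2\log n=o(n^{-1/2})$.

**Step 1.** Compute the network estimator $\tilde u=\tilde\beta x+\tilde H+\tilde\phi$ from $\lceil n/\log n\rceil$ subjects, and put $\tilde J=J(\tilde{\mathbf u})$. In the next steps, $\mathbb P_n$ averages over the other subjects.

**Step 2.** Let $\mathcal B_n$ be the set of functions $g=H-\tilde H+\phi-\tilde\phi$ such that $(H,\phi)$ satisfies (C2) and $\|g\|_n\le b_n$. Choose weights $\gamma_i\in\mathbb R^M$ to minimize $\hat V=\mathbb P_n\gamma^\top\tilde J\gamma$ subject to
$$|\gamma_i|\le\log n,\qquad\mathbb P_n\gamma^\top\tilde J\mathbf x=1,\qquad\sup_{g\in\mathcal B_n}|\mathbb P_n\gamma^\top\tilde J\mathbf g|\le b_n^2\log n.$$
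If the constraints are infeasible, set $\gamma=0$ and $\hat V=1$.

**Step 3.** Put $\check\beta=\tilde\beta+\mathbb P_n\gamma^\top\dot\ell(\tilde{\mathbf u})$.

## Section S.2: Proofs of Theorems 1–4

We first bound the derivatives of the log-likelihood. The density $f=F'$ satisfies
$$(\log f)'(x)=\frac{1-e^x}{1+re^x},\qquad(\log f)''(x)=-\frac{(1+r)e^x}{(1+re^x)^2}.$$
Condition this density on the interval $(\log\Lambda(L)+y,\log\Lambda(R)+y]$. Then $\partial_y\ell$ is the conditional mean of $(\log f)'$. Likewise, $\partial_y^2\ell$ is the conditional mean of $(\log f)''$ plus the conditional variance of $(\log f)'$.

If $r>0$, both derivatives of $\log f$ are bounded. If $r=0$, then $e^x$ is a standard exponential variable conditioned on an interval with left endpoint $\Lambda(L)e^y$. Its first two moments are bounded in terms of that endpoint. Enlarge $B_0$ so that $B_0\ge\Lambda_0(b)$. There is then a constant $\Gamma$ such that, wherever $\ell$ is finite,
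$$|\partial_y\ell|\le\Gamma\quad\text{and}\quad|\partial_y^2\ell|\le\Gamma\qquad\text{if }\Lambda(b)e^y\le eB_0.\tag{S1}$$

The first lemma reduces the lower bounds to a statement about $S_n=\sum_iX_i\hat v_i$.

**Lemma 1.** *If $\sqrt n\,r_n\to\infty$ and $|S_n|\ge cnr_n$ with probability tending to one, then the procedure fails at rate $r_n$.*

**Proof.** By (S1), each function $\beta\mapsto\ell_n(\beta,\theta)+\Gamma n\beta^2/2$ is convex or identically $-\infty$. Suprema and logarithms of integrals of exponentials preserve convexity. Hence $Q_n(\beta)+\Gamma n\beta^2/2$ is convex, and it is finite by (S1). Inserting the null maximizer in (2), or applying Jensen's inequality to the null posterior, gives
$$Q_n(\beta)\ge Q_n(0)+\beta S_n-\Gamma n\beta^2/2.$$

By symmetry, suppose that $S_n>0$. Put $\Delta=S_n/(\Gamma n)\le1$ and
$$q(x)=\{Q_n(\Delta x)-Q_n(0)\}/(\Gamma n\Delta^2).$$
Then $q(0)=0$, $q(x)\ge x-x^2/2$, and $q(x)+x^2/2$ is convex. Let $|x|\le1/8$.

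* If $q(x)\le1/8$, then $q(x+1/2)\ge39/128>q(x)+1/8$.
* If $q(x)>1/8$, the convex function rises from $0$ to $x$ with average slope greater than one. For $x'=x+\operatorname{sgn}(x)/2$, convexity gives $q(x')\ge q(x)+1/2-(x'^2-x^2)/2\ge q(x)+5/16$.

In both cases,
$$\max_\pm Q_n(\beta\pm\Delta/2)\ge Q_n(\beta)+\Gamma n\Delta^2/8\qquad\text{for all }|\beta|\le\Delta/8.$$
This proves the claim about near-maximizers. Exponentiating and integrating bounds the posterior probability of $[-\Delta/8,\Delta/8]$ by $C\exp(-\Gamma n\Delta^2/8)$. ∎

We next construct the weak signals. Fix a nonzero smooth function $\psi:\mathbb R^p\to[0,1]$ with compact support in $(0,1)^p$. Divide $[0,1]^p$ into $K^p$ equal cubes, some of which are declared active. A *bump field* is
$$V(y)=\sum_\nu\varsigma_\nu\psi(Ky-\nu),$$
where $\nu\in\{0,\dots,K-1\}^p$ indexes the active cubes and the $\varsigma_\nu$ are independent uniform signs.

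Write $w=(w',w'')$, where $w''$ has $d_0$ coordinates. Independently of the signs, draw $\omega$ uniformly from the $N_0=K^{d_0-1}$ elements of $\{K\}\times\{1,\dots,K\}^{d_0-1}$. We use two random functions $U$, each with a base function $\phi_*$.

**Construction I** (hypotheses of Theorem 1). Let $w'=(w^{(1)},w^{(2)})\in[0,1]^{2p}$, $\phi_*=0$ and $K=\lceil n^{1/(2s+p)}\rceil$. All cubes are active, $V_1$ and $V_2$ are independent bump fields, and
$$U(w)=V_1(w^{(1)})\odot V_2(w^{(2)})\odot\cos(2\pi\omega^\top w'').$$

**Construction II** (hypotheses of Theorem 2). Let $w'\in[0,1]^p$ and $K=\lceil n^{2/(4s+p)}\rceil$. Fix an interval $D\subset[0,1]$ of positive length and a bounded function $\phi_*$ that vanishes on $\{w_1\in D\}$. The active cubes are those contained in this set, and
$$U(w)=V(w')\cos(2\pi\omega^\top w'').$$

Put $\varepsilon=c_0K^{-s}$ for a constant $c_0>0$. In both constructions, the hypotheses give
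$$n\varepsilon^2\to\infty,\qquad n\varepsilon^4\to0,\qquad N_0\varepsilon^4\to\infty.\tag{S2}$$

**Lemma 2.** *Let $c_0$ be sufficiently small, and let (C5) hold at $\phi_*$. Draw $U$, and then draw $\mathcal D$ with nuisance function $\phi_*+\varepsilon U$. For some $c>0$,*
$$\sum_{i=1}^n\hat v_iU(W_i)\ge cn\varepsilon$$
*with probability tending to one.*

**Proof.** We use the second moment method, as in Ingster and Suslina (2003) and, for rank-one signals, Perry et al. (2018).

*Step 1: a reference law.* In both constructions, $U(w)=\varsigma(w')g(w',\omega^\top w'')$. Here $\varsigma$ is a random sign that is constant on each cell, a cell being an active cube in II and a pair of cubes in I. The function $g$ is nonrandom, is bounded by one, vanishes outside the cells, and satisfies $g(w',y+1/2)=-g(w',y)$.

Let $P_*$ be the law of $(O,W)$ under $\phi_*$. Put
$$\pi_y(o)=\exp\{\ell(o;\Lambda_0,y)-\ell(o;\Lambda_0,0)\},\qquad v(o)=\partial_y\ell(o;\Lambda_0,0).$$
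By (S1), $\pi_y=1+yv+O(y^2)$ uniformly in $o$. Since $\phi_*$ vanishes on the cells, the law under $\phi_*+\varepsilon U$ has density $\pi_{\varepsilon U(w)}(o)$ with respect to $P_*$. Define
$$\bar\pi(o,w')=\int_0^1\pi_{\varepsilon g(w',y)}(o)\,dy,\qquad\mu(o,w')=\frac1{\bar\pi(o,w')}\int_0^1g(w',y)\,\pi_{\varepsilon g(w',y)}(o)\,dy.$$
With $\bar g(w')=\int_0^1g(w',y)^2\,dy$, we have
$$\bar\pi=1+O(\varepsilon^2),\qquad\mu=\varepsilon v\bar g+O(\varepsilon^2).\tag{S3}$$

Let $\bar P$ have density $\bar\pi$ with respect to $P_*$, and write $\bar E$ for expectation under $\bar P$ or its products. The chi-squared divergence of $\bar P^n$ from $P_*^n$ is at most $(1+C\varepsilon^4)^n-1$, which tends to zero.

*Step 2: overlaps.* Put $\lambda=\pi_{\varepsilon U}/\bar\pi$ and $Z=U-\mu$. Define $\tilde\lambda$ and $\tilde Z$ from an independent copy $\tilde U$ of $U$.

Outside the cells, $\lambda=1$ and $Z=0$. On the cells, $W''$ is uniform given $(O,W')$ under $\bar P$. Changing the sign $\varsigma$ amounts to shifting $y$ by $1/2$. Hence $\lambda$ and $\lambda Z$ have conditional means $1$ and $0$ given $(O,W')$.

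If $\omega\ne\tilde\omega$, these integer vectors are linearly independent, because their first coordinates agree. The fractional parts of $\omega^\top W''$ and $\tilde\omega^\top W''$ are then independent and uniform, since all their nontrivial joint Fourier coefficients vanish. Thus
$$\bar E(\lambda\tilde\lambda)=1,\qquad\bar E(\lambda\tilde\lambda Z\tilde Z)=0\qquad\text{if }\omega\ne\tilde\omega.\tag{S4}$$

If $\omega=\tilde\omega$, write $\lambda=1+\varsigma\lambda_{\rm o}+\lambda_{\rm e}$, where
$$\lambda_{\rm o}=\frac{\pi_{\varepsilon g}-\pi_{-\varepsilon g}}{2\bar\pi}=O(\varepsilon),\qquad\lambda_{\rm e}=\frac{\pi_{\varepsilon g}+\pi_{-\varepsilon g}}{2\bar\pi}-1=O(\varepsilon^2).$$
The functions $\lambda_{\rm o}$, $\lambda_{\rm e}$ and $\lambda_{\rm o}\lambda_{\rm e}$ all integrate to zero in $y$. The cells are translates of one another, so
$$\bar E(\lambda\tilde\lambda)=1+\vartheta\rho+O(\varepsilon^4),\qquad\vartheta=\bar E\lambda_{\rm o}^2\le C\varepsilon^2,$$
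where $\rho$ is the average of $\varsigma\tilde\varsigma$ over the cells. Let $0\le x\le n\vartheta$.

* In Construction II, $\rho$ is an average of $m\asymp K^p$ independent signs, and $x\le CK^{p/2}$. Hence $Ee^{x\rho}\le e^{x^2/(2m)}\le C$.
* In Construction I, $\rho=\rho_1\rho_2$ for two independent averages of $m=K^p$ signs. For small $c_0$ we have $x\le m/2$. Hence $Ee^{x\rho}\le Ee^{x^2\rho_2^2/(2m)}\le(1-x^2/m^2)^{-1/2}\le C$.

Since $n\varepsilon^4\to0$, it follows that
$$E\big[\{\bar E(\lambda\tilde\lambda)\}^l\mid\omega=\tilde\omega\big]\le C\qquad(0\le l\le n).\tag{S5}$$

By (S4) and (S5), the marginal law of $\mathcal D$ has chi-squared divergence at most $C/N_0$ from $\bar P^n$. Its total variation distance from $P_*^n$ therefore tends to zero.

*Step 3: the fit cannot predict $Z$.* Let a subscript $i$ denote evaluation at subject $i$. For $i\ne j$, put $M_{ij}=E_U(Z_iZ_j\prod_{l\le n}\lambda_l)$, where $E_U$ averages over $U$ alone. The null residuals depend only on $\mathcal D$ and independent randomization, and they are bounded by $\Gamma$. Thus, under the joint law of the lemma,
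$$|E(\hat v_i\hat v_jZ_iZ_j)|=|\bar E(\hat v_i\hat v_jM_{ij})|\le\Gamma^2(\bar EM_{ij}^2)^{1/2}.$$
By (S4), (S5) and the boundedness of $\lambda$ and $Z$,
$$\bar EM_{ij}^2=E_{U,\tilde U}\big[\{\bar E(\lambda\tilde\lambda Z\tilde Z)\}^2\{\bar E(\lambda\tilde\lambda)\}^{n-2}\big]\le C/N_0.$$
Consequently, (S2) gives
$$E\Big(\sum_i\hat v_iZ_i\Big)^2\le C(n+n^2N_0^{-1/2})=o(n^2\varepsilon^2).$$
Together with (S3), this yields
$$\sum_i\hat v_iU(W_i)=\varepsilon\sum_i\hat v_i\,v(O_i)\,\bar g(W_i')+o_p(n\varepsilon).$$

*Step 4: the leading term.* The sum on the right does not involve $U$. By Step 2, it suffices to show that it exceeds $cn$ with probability tending to one under $P_*^n$. Under $P_*$, the mean of $\bar g(W')$ is bounded away from zero. On the cells, $O$ is independent of $W$ and $v(O)$ is the true residual. Also, $v>0$ on the event $\{L=0\}$, which has positive probability.

If the null fit is consistent, the sum equals $\sum_iv(O_i)^2\bar g(W_i')+o_p(n)$, and Chebyshev's inequality gives the claim.

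Suppose instead that every subject has one visit. For a right-censored subject, both $\hat v_i$ and $v(O_i)$ are nonpositive. For a left-censored subject, any $\theta\in\Theta$ with positive likelihood gives a residual $f(x)/F(x)$ with $x\le\log B_0$. This ratio is continuous and positive, and it tends to one as $x\to-\infty$. Hence $\hat v_i\ge c$ for these subjects. The sum is at least $c\sum_i1\{L_i=0\}v(O_i)\bar g(W_i')$, and Chebyshev's inequality applies again. ∎

**Proof of Theorem 1.** Use Construction I, and put $\eta=c_0K^{-\xi}$, $\phi=\varepsilon U$ and $z=\eta U$. By homogeneity,
$$\varepsilon U=(\varepsilon V_1)\odot(\varepsilon V_2)\odot\{\varepsilon\cos(2\pi\omega^\top w'')\}.$$
The first two factors have $C^s$ norm at most $Cc_0$. So does the third, viewed as a function of the index $\omega^\top w''/(d_0K)$. For small $c_0$, therefore, $\phi\in\mathcal H(s)$. In the same way, $z\in\mathcal H(\xi)$ and $\|z\|_\infty\le1/2$.

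Given $U$ and $\mathcal D$, the $X_i$ are independent with means $\eta U(W_i)$. Thus
$$S_n=\eta\sum_i\hat v_iU(W_i)+O_p(\sqrt n).$$
Since $\varepsilon\eta\asymp n^{-\kappa}$ and $\kappa<1/2$, Lemma 2 gives $S_n\ge cn^{1-\kappa}$ with probability tending to one. This probability is an average over $U$, so for each $n$ some realization of $U$ gives at least the same probability. Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Choose disjoint closed intervals $D_j\subset(0,1)$ of positive length. Choose smooth functions $0\le\chi_j\le1$ with disjoint supports and with $\chi_j=1$ on $D_j$. We shall construct
$$\phi=\sum_j\varepsilon_jU_j,\qquad z=\sum_j\zeta_j\eta_jU_j,\qquad\varepsilon_j=c_jK_j^{-s},\quad\eta_j=c_jK_j^{-\xi}.$$
Here $\zeta_j\in[0,1]$, and $U_j$ is a realization of Construction II for the interval $D_j$ and a sample size $n_j$.

For any constants $\iota_j>0$, we can write $\phi(w)=g\{w',h(w)\}$, where
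$$h(w)=\sum_j\iota_j\chi_j(w_1)\frac{\omega_j^\top w''}{d_0K_j},\qquad g(w',y)=\sum_j\varepsilon_jV_j(w')\cos(2\pi d_0K_jy/\iota_j).$$
Fix $\iota_j$ so that the $j$th term of $h$ has $C^{sd}$ norm at most $2^{-j}$ for every $K_j$ and $\omega_j$.

Set $n_0=1$, and suppose that the first $j-1$ terms of $\phi$ and $z$ have been chosen, with sums $\phi_*$ and $z_*$. Choose $c_j\le2^{-j}/n_{j-1}$ small enough for Lemma 2. Require also that, for every $K_j$, the $j$th terms of $g$, $\phi$ and $z$ have norms at most $2^{-j-1}$ in $C^s$, $C^s$ and $C^\xi$, respectively. All partial sums and their limits then lie in the required classes. Each $U_j$ has mean zero, so $\phi$ has mean zero.

For sample size $n$, draw $U$ from Construction II with $c_0=c_j$, and draw an independent uniform variable $\zeta\in[0,1]$. Put $\eta=c_jK^{-\xi}$. Under $P_{\phi_*+\varepsilon U,\,z_*+\zeta\eta U}$,
$$S_n=\sum_i\hat v_iz_*(W_i)+\zeta\eta\sum_i\hat v_iU(W_i)+O_p(\sqrt n).$$
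The two sums are independent of $\zeta$. On the event of Lemma 2, the conditional probability that the first two terms add up to at most $2n^{1-\kappa'}$ in absolute value is at most $4n^{-\kappa'}/(c\varepsilon\eta)$. For fixed $j$ this tends to zero, because $\varepsilon\eta\asymp n^{-2(s+\xi)/(4s+p)}$.

We can therefore choose $n_j>n_{j-1}$ and a realization $(U_j,\zeta_j)$ such that $|S_{n_j}|\ge n_j^{1-\kappa'}$ with probability at least $1-1/j$ under the $j$th partial sums. The later terms change the law of $n_j$ observations by at most $Cn_j\sum_{l>j}c_l\le C2^{-j}$ in total variation. Hence the same event has probability tending to one under $P_{\phi,z}$. Lemma 1 completes the proof. ∎

We turn to the positive results.

**Lemma 3.** *The following statements hold.*

*(i) For $0<\rho<1$, the class $\mathcal N(k)$ has a $\rho$-net in the supremum norm of log-cardinality at most $Ck\{\log^2n+\log(1/\rho)\}$.*

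*(ii) If $f\in\mathcal N(k)$, $g\in\mathcal N(j)$, $k+j\le n$ and $|y|\le1$, then $f+yg\in\mathcal N(k+j)$.*

*(iii) A class of order $\sigma>0$ has supremum-norm entropy $O(\rho^{-1/\sigma'})$ for every $0<\sigma'<\sigma$.*

*(iv) The class $\mathcal H(s)$ has order $s/p$.*

**Proof.** Part (i) is Lemma 5 of Schmidt-Hieber (2020). For (ii), at most $k$ units in each layer of $f$, and at most $j$ in each layer of $g$, have an outgoing connection. Place these units side by side and multiply the output weights of $g$ by $y$. Part (iii) follows from (i) and (1) with $n=N^2$.

For (iv), suppose that $s>0$. Theorem 5 of Schmidt-Hieber (2020) applies to a function in the unit ball of $C^s([0,1]^p)$, any integer $l\ge1$ and any $N$ exceeding a constant. It gives a network of depth $O(l)$, width $O(N)$ and sparsity $O(Nl)$, with parameters in $[-1,1]$ and uniform error $O(N2^{-l}+N^{-s/p})$. Take $l=\lceil(1+s/p)\log_2n\rceil$.

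The maps $\mathsf A_j$ and the Lipschitz operation $\odot$ are represented exactly by networks of bounded size. The depth can be padded with $O(\log n)$ parameters, using $x=x_+-(-x)_+$. For bounded $N$, the zero network satisfies (1). ∎

Under (C1) and (C2), all index vectors used below lie in a fixed compact convex set of vectors with strictly increasing coordinates. The probabilities of the $M+1$ possible intervals are bounded below on this set, and they are a smooth bi-Lipschitz function of $\mathbf u$. Hence $\ell$ has bounded derivatives, and the eigenvalues of $J$ lie in $[c,C]$. Conditionally on the covariates and visits,
$$E\{\ell(\mathbf u_0)-\ell(\mathbf u)\}\asymp|\mathbf u-\mathbf u_0|^2,\qquad E\dot\ell(\mathbf u)=J_0(\mathbf u_0-\mathbf u)+O(|\mathbf u-\mathbf u_0|^2).\tag{S6}$$
The second relation also holds with $J(\mathbf u)$ in place of $J_0$.

By (C3),
$$\mathbb P\mathbf e^{*\top}J_0(\mathbf u-\mathbf u_0)=I(\beta-\beta_0).\tag{S7}$$
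By (C1) and $\int_a^b(H-H_0)=0$, we also have $\|H-H_0+\phi-\phi_0\|^2\asymp\|H-H_0\|^2+\|\phi-\phi_0\|^2$. Together, these facts give
$$|\beta-\beta_0|+\|H-H_0\|+\|\phi-\phi_0\|\le C\|u-u_0\|.\tag{S8}$$

Let $\mathcal U(k)$ be the sieve of indices at sparsity $k$. Put $\delta^2=C_1k_n\log^2n/n\asymp\alpha_n^2\log^3n$, so that $\delta^2\log n=o(n^{-1/2})$. For large $C_1$, Lemma 3(i) shows that $\mathcal U(3k_n)$ has a uniform $1/n$-net with at most $e^{n\delta^2}$ elements.

Consider any uniformly bounded class with a uniform $C/n$-net of this size. Bernstein's inequality and a union bound show that, with probability tending to one,
$$|(\mathbb P_n-\mathbb P)g|\le C\{\delta(\mathbb Pg^2)^{1/2}+\delta^2\}\quad\text{for all }g\text{ in the class}.\tag{S9}$$
We apply (S9) to the following functions, indexed by $u\in\mathcal U(3k_n)$:
$$\ell(\mathbf u)-\ell(\mathbf u_0),\qquad\mathbf e^{*\top}\{\dot\ell(\mathbf u)-\dot\ell(\mathbf u_0)\},\qquad|\mathbf u-\mathbf u_0|^2.\tag{S10}$$
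We apply it also to $|\mathbf H-\mathbf H_0|^2$, $(\phi-\phi_0)^2$ and $\dot\ell(\mathbf u_0)^\top(\mathbf H-\mathbf H_0)$.

Define the nondecreasing function
$$\mathcal L(k)=\max_{u\in\mathcal U(k)}\mathbb P_n\{\ell(\mathbf u)-\ell(\mathbf u_0)\}.$$

**Lemma 4.** *Under (C1)–(C3), the following holds for all $k_n\le k\le3k_n$, with probability tending to one uniformly over the model. We have $|\mathcal L(k)|\le C\delta^2$. Any maximizer $\hat u$, and each of its three components, is within $C\delta$ of the truth in both $\|\cdot\|$ and $\|\cdot\|_n$.*

**Proof.** By (S6) and (S9),
$$\mathbb P_n\{\ell(\mathbf u)-\ell(\mathbf u_0)\}\le-c\|u-u_0\|^2+C\delta^2\qquad(u\in\mathcal U(3k_n)).$$
The splines approximate a function in a ball of $C^{\sigma+1}$, together with its first derivative, uniformly within $Cm_n^{-\sigma}$ (Schumaker, 2007, Corollary 6.21). After centering, the approximant of $H_0$ lies in $\mathcal M_n$.

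By (1), the sieve $\mathcal U(k_n)$ therefore contains a function uniformly within $C\alpha_n$ of $u_0$. Relations (S6) and (S9) give $\mathcal L(k_n)\ge-C\delta^2$. The bounds on $\mathcal L(k)$ and $\|\hat u-u_0\|$ follow. Use (S8) for the components, and (S9) applied to squares for the empirical norms. ∎

**Proof of Theorem 3.** For the estimator $\hat u$, write $\mathbb S[e]=\mathbb P_n\dot\ell(\hat{\mathbf u})^\top\mathbf e$.

*Step 1: reduction to the direction $z^*$.* The gradient $\dot\ell$ is Lipschitz, and $\dot\ell(\mathbf u_0)$ has conditional mean zero. Lemma 4 and (S9) therefore give
$$\mathbb S[e]=O_p(\delta\|e\|_\infty)\ \text{ for nonrandom }e,\qquad\mathbb S[\hat H-H_0]=O_p(\delta^2).\tag{S11}$$
With probability tending to one, $\hat\beta$ is interior, and then $\mathbb S[x]=0$.

By (C2) and (C4), there are $H_\pm\in\mathcal M_n$ uniformly within $C\alpha_n$ of $H_0\pm h^*/(2A^2)$. Since $\mathcal M_n$ is convex, $\mathbb S[H_\pm-\hat H]\le0$. Using both signs and (S11), we obtain $\mathbb S[h^*]=O_p(\delta^2)$.

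On the other hand, (S6), (S7) and (S9) give
$$\mathbb S[e^*]=\mathbb P_n\mathbf e^{*\top}\dot\ell(\mathbf u_0)-I(\hat\beta-\beta_0)+O_p(\delta^2).$$
Since $e^*=x-h^*-z^*$,
$$I(\hat\beta-\beta_0)=\mathbb P_n\mathbf e^{*\top}\dot\ell(\mathbf u_0)+\mathbb S[z^*]+O_p(\delta^2).\tag{S12}$$

*Step 2: most sparsity levels gain little from extra parameters.* Put $\lambda_n=\delta^2\log n/k_n\asymp\log^3n/n$. Call $k\in[k_n,2k_n]$ *good* if
$$\mathcal L(k+j)-\mathcal L(k)\le\lambda_nj\qquad\text{for all }1\le j\le k_n.$$

We count the bad levels by the covering argument of Riesz's rising sun lemma. Take the smallest bad $k$ and a violating $j$. Then take the smallest bad level that is at least $k+j$, and continue. The resulting intervals $[k,k+j)$ are disjoint and cover all bad levels. By monotonicity and Lemma 4, their total length is at most
$$\{\mathcal L(3k_n)-\mathcal L(k_n)\}/\lambda_n\le Ck_n/\log n.$$
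The random level $k$ is therefore good with probability tending to one.

*Step 3: the score in a network direction.* Let $k$ be good, and let $\hat f$ be the fitted network. Let $g\in\mathcal N(j)$, where $j\le k_n$ and $\|g\|_\infty\le\rho\le C$. Choose a constant $y_0\in(0,1]$ with $y_0\rho\le1$, and let $|y|\le y_0$. By Lemma 3(ii), $\hat f+yg\in\mathcal N(k+j)$.

The truncation of $\hat f+yg$ differs from $\hat\phi$ by at most $|y|\rho$. It equals $\hat\phi+yg$ except where $|\hat\phi|\ge B-1$. At those points $|\hat\phi-\phi_0|\ge1$, so by Lemma 4 they form a fraction at most $C\delta^2$ of the sample. Taylor expansion gives
$$\lambda_nj\ge\mathcal L(k+j)-\mathcal L(k)\ge y\,\mathbb S[g]-Cy^2\rho^2-C|y|\rho\delta^2.$$
Give $y$ the sign of $\mathbb S[g]$ and the size $\min\{y_0,(\lambda_nj)^{1/2}/\rho\}$. Then
$$|\mathbb S[g]|\le C\{\rho(\lambda_nj)^{1/2}+\lambda_nj+\rho\delta^2\}.\tag{S13}$$

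*Step 4: proof of (a).* Let $z_N$ be the approximants of $z^*$ in (1), and let $2^{l_*}\le m_n<2^{l_*+1}$. Put $g_0=z_1$, and put $g_l=z_{2^l}-z_{2^{l-1}}$ for $1\le l\le l_*$. Then $\|g_l\|_\infty\le C2^{-l\tau}$. The sparsity of $g_l$ is at most $C2^l\log n$, which is at most $k_n$ when $C_0$ is large. Summing (S13) gives
$$|\mathbb S[z_{2^{l_*}}]|\le C\frac{\log^2n}{\sqrt n}\sum_{l\le l_*}2^{l(1/2-\tau)}+C\delta^2\log n\le Cn^{-\kappa}\log^3n.$$
Here we used $n^{-1/2}m_n^{1/2-\tau}\asymp n^{-(\sigma+\tau)/(2\sigma+1)}$. By (S11),
$$\mathbb S[z^*-z_{2^{l_*}}]=O_p(\delta m_n^{-\tau})=O_p(n^{-\kappa}\log^{3/2}n).$$
Part (a) follows from (S12). All bounds are uniform over the model.

*Step 5: empirical processes for the enlarged sieve.* Using a convex Donsker class to make a fit solve score equations is an idea familiar from van der Laan et al. (2023). Since $\tau>1/2$, Lemma 3(iii) shows that $\mathcal Z$ is Donsker. So is $\mathcal K$, by Theorems 2.10.2 and 2.10.3 of van der Vaart and Wellner (1996). For independent uniform signs $\varsigma_i$, put
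$$\Omega_n(\rho)=E\sup\Big\{\Big|n^{-1/2}\sum_i\varsigma_i(g-g')(W_i)\Big|:\ g,g'\in\mathcal K,\ \|g-g'\|\le2\rho\Big\}.$$
As $\mathcal K$ is a bounded Donsker class, $\Omega_n$ is uniformly bounded, and $\Omega_n(\rho_n)\to0$ whenever $\rho_n\to0$ (van der Vaart and Wellner, 1996, Lemma 2.3.11).

Fix a point $u_1$ of the net of $\mathcal U(3k_n)$ and a dyadic number $\rho\in[1/n,C]$. Consider the indices $u=u_1+g$ with $g\in\mathcal K$ and $\|u-u_0\|\le\rho$. Each function in (S10) is Lipschitz in the scalar $g(W)$ and has variance at most $C\rho^2$.

Center at one such $g$, symmetrize, and apply the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). The expected supremum of $|\mathbb P_n-\mathbb P|$ over these functions is at most $Cn^{-1/2}\{\Omega_n(\rho)+\rho\}$. By Bousquet's (2002) inequality, the supremum exceeds twice its expectation plus $C(\rho\delta+\delta^2)$ with probability at most $e^{-3n\delta^2}$.

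A union bound over $u_1$ and $\rho$ extends (S9), for the functions (S10), to all $u\in\mathcal U(k_n)+\mathcal K$. The right side acquires the additional term
$$Cn^{-1/2}\Omega_n(2\|u-u_0\|+C/n).$$

The proof of Lemma 4 now gives $\|\hat u-u_0\|=O_p(n^{-1/4})$, uniformly in $\varrho\in[0,1]$. Inserting this bound in the additional term and repeating that proof gives its conclusions, simultaneously for all $\varrho$, with $\delta^2$ replaced by
$$\bar\delta^2=\delta^2+n^{-1/2}\Omega_n(n^{-1/5})=o(n^{-1/2}).$$
Step 1, and hence (S12), holds with the same replacement.

*Step 6: proof of (b).* Let $\bar{\mathcal L}(\varrho)$ be the maximum of $\mathbb P_n\{\ell(\mathbf u)-\ell(\mathbf u_0)\}$ over $\mathcal U(k_n)+\varrho\mathcal K$. This function is nondecreasing, and $\bar{\mathcal L}(1)-\bar{\mathcal L}(0)=O_p(\bar\delta^2)$.

For $y>0$, both $\hat u+yz^*$ and $\hat u-yz^*$ lie in the sieve of radius $\varrho+y$. Therefore $|\mathbb S[z^*]|\le\bar{\mathcal L}'(\varrho)$ wherever the derivative exists, which is almost everywhere. Since
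$$\int_0^1\bar{\mathcal L}'(\varrho)\,d\varrho\le\bar{\mathcal L}(1)-\bar{\mathcal L}(0),$$
Markov's inequality for the uniform variable $\varrho$ gives $\mathbb S[z^*]=O_p(\bar\delta^2)$. By (S12),
$$\sqrt n(\hat\beta-\beta_0)=I^{-1}\sqrt n\,\mathbb P_n\mathbf e^{*\top}\dot\ell(\mathbf u_0)+o_p(1).$$
The variable $\mathbf e^{*\top}\dot\ell(\mathbf u_0)$ has mean zero and variance $I$, which proves (b). ∎

**Proof of Theorem 4.** By Lemma 4, each component of the pilot $\tilde u$ has error $o_p(b_n)$ in $\|\cdot\|$. By Markov's inequality, the same holds in the empirical norm of the remaining subjects. Hence $H_0-\tilde H+\phi_0-\tilde\phi\in\mathcal B_n$ with probability tending to one. We now condition on the pilot.

*Feasibility.* Every $H+\phi$ allowed by (C2) is uniformly within $C\alpha_n$ of the sieve. Applying (S9) to squares shows that $\|g\|\le Cb_n$ for all $g\in\mathcal B_n$, with probability tending to one. For these $g$, condition (C3) gives
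$$|\mathbb P\mathbf e^{*\top}\tilde J\mathbf g|=|\mathbb P\mathbf e^{*\top}(\tilde J-J_0)\mathbf g|\le Cb_n^2.$$

By Lemma 3(iii), the functions $\mathbf e^{*\top}\tilde J\mathbf g$, with $(H,\phi)$ as in (C2) and $\|g\|\le Cb_n$, have bracketing integral at most $Cb_n^{1-1/(2\sigma')}=C\sqrt n\,b_n^2$. Lemma 3.4.2 of van der Vaart and Wellner (1996) then bounds the supremum of $|\mathbb P_n-\mathbb P|$ over them by $O_p(b_n^2)$.

Also, $\mathbb P_n\mathbf e^{*\top}\tilde J\mathbf x$ and $\mathbb P_n\mathbf e^{*\top}\tilde J\mathbf e^*$ both equal $I+o_p(1)$. The weights $\mathbf e_i^*/\mathbb P_n(\mathbf e^{*\top}\tilde J\mathbf x)$ are therefore feasible with probability tending to one, and $\hat V\le I^{-1}+o_p(1)$. The equality constraint and the Cauchy–Schwarz inequality give $\hat V\ge c$.

*Normality.* Condition also on all covariates and visit times, which fixes the weights. By (S6) and the constraints, the conditional mean of $\check\beta$ is
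$$\tilde\beta+\mathbb P_n\gamma^\top\tilde J(\mathbf u_0-\tilde{\mathbf u})+O(\|\tilde u-u_0\|_n^2\log n)=\beta_0+O(b_n^2\log n)=\beta_0+o(n^{-1/2}).$$
The conditional covariance of $\dot\ell(\tilde{\mathbf u})$ is $\tilde J+O(|\tilde{\mathbf u}-\mathbf u_0|)$. Hence the conditional variance of $\check\beta$ is $\{\hat V+o(1)\}/n$. The summands are conditionally independent and bounded by $C\log n$. The Berry–Esseen theorem gives the normal limit, uniformly over the model. ∎
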